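# On the number of working sets needed by a Jacobi-type algorithm for linearly-constrained problems subject to simple bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** For problems with one linear constraint and simple bounds, Jacobi-type methods with working sets fixed in advance are known to converge when every pair of variables lies in some working set. For $m$ linear constraints and an arbitrary family of working sets, we determine, up to a factor $m+1$, how many variables can violate the optimality conditions at a point where all subproblems are stationary. We then show that $O(m\log(2m/\varepsilon))$ fixed partitions of the $n$ variables into sets of size $O(m^2\log(2m)/\varepsilon)$ leave at most $\varepsilon n$ such variables, for every constraint matrix and every objective with Lipschitz gradient. For $\varepsilon\le1/(4m)$ and set sizes independent of $n$, this number of partitions is optimal up to a constant. If the objective is strongly convex, the bounds are finite and enough variables are away from them at the solution, then with high probability fixed random partitions give linear convergence to the exact solution. The set size needed for this depends on $m$, on the conditioning and on the distances from the bounds, and only logarithmically on $n$.

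**Keywords** Decomposition method · Jacobi-type iteration · Working sets · Helly's theorem · Geometric overlap

## 1 Introduction

This paper deals with the problem

$$\min\ f(x),\qquad x\in\mathcal F=\{x\in\mathbb R^n:\ Ax=b,\ l\le x\le u\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$, $1\le m<n$, $-\infty\le l<u\le+\infty$ and $\mathcal F\neq\emptyset$. The gradient of $f$ is assumed to be Lipschitz continuous on the box, with constant $L>0$. Support vector machine training, standard quadratic programming, portfolio selection and resource allocation all have this form, usually with $m$ much smaller than $n$.

A decomposition method replaces (1) by subproblems in a few variables, whose indices form a working set. Most convergent methods select the working sets from the gradient [14,20] or from the position of the iterate [5]. Liuzzi, Palagi and Piacentini [12] proposed a Jacobi-type method for $m=1$, called `CoJac`, in which the working sets are fixed in advance and the subproblems are treated simultaneously. Its limit points are stationary under the Pairwise Inclusion Property (PIP), which asks that every pair of indices lie in some working set.

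With sets of size $q$, PIP requires at least $(n/q)^2$ subproblems per iteration. The cyclic rule of [13] also runs through all pairs, and the random rule of [16] draws from all $(m+1)$-tuples. Without bounds, and for $m=1$, the edges of a connected graph suffice [15,22]. With bounds this fails, because variables at their bounds can block the exchanges. For separable convex problems, approximate solutions can still be obtained on sparse graphs by replacing the bounds with barriers [21].

We ask what a fixed family of only $O(n)$ small working sets can guarantee when the subproblems keep their bounds. The answer is governed by a geometric quantity that depends only on the family and on $m$. We call it the *defect*. For $m=1$, PIP says precisely that the defect is zero. We prove the following.

1. At every limit point of the Jacobi-type iteration of Sect. 3, one multiplier satisfies the optimality conditions of all variables, apart from a number of exceptions bounded by the defect. This bound is tight up to a factor $m+1$. Neither convexity nor any condition on $A$ is needed.
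2. For $\varepsilon\in(0,1/2]$ there are families with defect at most $\varepsilon n$ in which each variable lies in $D=O(m\log(2m/\varepsilon))$ sets, each of size $O(m^2\log(2m)/\varepsilon)$. If the exceptional variables are left out of the stationarity measure, the iteration bound is that of the projected gradient method multiplied by $D$. For $\varepsilon\le 1/(4m)$ and set sizes independent of $n$, the order of $D$ cannot be improved.
3. If $f$ is strongly convex and the solution has slack with respect to the bounds (Assumption 1), then with high probability fixed random partitions give linear convergence to the exact solution. When $m$ and the constants in Assumption 1 are bounded, $O(1)$ partitions into sets of average size $O(\log n)$ suffice, and the rate does not depend on $n$.

Several ideas come from other areas. The defect is a variant of Gromov's geometric overlap [8], whose links with Helly-type theorems are studied in [10]. Fox et al. [7] construct $(m+1)$-uniform hypergraphs of bounded degree such that, wherever the vertices are placed, some point lies in a fraction $c(m)>0$ of the simplices. We need a fraction close to one, with degrees polynomial in $m$. In linear programming, Clarkson [3] uses fresh random subsystems to control all but a few constraints, and Ajtai and Megiddo [2] obtain a similar effect in fixed dimension from expanders. The latter is the closest precedent for item 2 that we know of. Our dependence on $m$ comes from combining Forster's transformation [6] with sampling arguments for subspaces of $\ell_1$ [4,18].

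Section 2 fixes the notation and Sect. 3 describes the algorithm. Section 4 gives the convergence results in terms of properties of the family. Section 5 constructs families with these properties and proves lower bounds. The longer proofs are in Appendix A.

## 2 Notation and definitions

We write $A_i$ for the $i$th column of $A$, $\overline W$ for the complement of $W\subseteq\{1,\dots,n\}$, and $x_W$ for the subvector indexed by $W$. Norms are Euclidean unless marked otherwise, logarithms are natural, and $t_+=\max\{t,0\}$.

A *family* $\mathcal W$ is a list of $M$ index sets whose union is $\{1,\dots,n\}$. Repeated and empty sets are allowed. Its *overlap* $D$ is the largest number of its sets that contain the same index.

The optimality condition of variable $i$ at $x\in\mathcal F$, for a multiplier $\lambda\in\mathbb R^m$, is

$$\nabla_if(x)-A_i^T\lambda\ge0\ \text{ if }x_i<u_i,\qquad \nabla_if(x)-A_i^T\lambda\le0\ \text{ if }x_i>l_i.\tag{2}$$

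**Definition 2.1** (*$\nu$-stationary point*) A point $x\in\mathcal F$ is $\nu$-stationary if some $\lambda$ satisfies (2) for all but at most $\nu$ indices.

Equivalently, $x$ is stationary once at most $\nu$ variables are held fixed. The case $\nu=0$ is ordinary stationarity.

**Definition 2.2** (*$\mathcal W$-stationary point*) A point $x\in\mathcal F$ is $\mathcal W$-stationary if, for each $W\in\mathcal W$, some $\lambda_W$ satisfies (2) for all $i\in W$.

To measure stationarity on a set $W$ we use

$$\Delta_W(x)=\max\left\{-\nabla f(x)^Td-\tfrac L2\|d\|^2:\ x+d\in\mathcal F,\ d_{\overline W}=0\right\}.\tag{3}$$

The maximizer $d^W(x)$ is the projected gradient direction of the subproblem, with steplength $1/L$. For fixed $x$, let

$$\varphi_i(\lambda)=\max\left\{(A_i^T\lambda-\nabla_if(x))\,t-\tfrac L2t^2:\ l_i\le x_i+t\le u_i\right\}.$$

This function is convex and nonnegative, and it vanishes exactly when (2) holds. Since the constraints in (3) are polyhedral, duality gives

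$$\Delta_W(x)=\min_{\lambda}\sum_{i\in W}\varphi_i(\lambda),\tag{4}$$

and the minimum is attained. Hence

$$\Psi_\nu(x)=\min_{|V|\le\nu}\Delta_{\overline V}(x)$$

vanishes exactly at the $\nu$-stationary points.

**Definition 2.3** (*Defect*) Given points $p=(p_W)_{W\in\mathcal W}$ in $\mathbb R^m$, let $C_i(p)=\operatorname{conv}\{p_W: i\in W\}$. The defect of $\mathcal W$ is

$$\omega_m(\mathcal W)=\max_p\ \min_{z\in\mathbb R^m}\ \big|\{i:\ z\notin C_i(p)\}\big|.$$

The last definition is used only for finite bounds, which we then scale to $l_i=0$, $u_i=1$. Put $s_i(x)=\min\{x_i,1-x_i\}$.

**Definition 2.4** (*Slack*) A point $x\in[0,1]^n$ has slack $\rho\in(0,1/4]$ with respect to a matrix $B$ with columns $B_1,\dots,B_n$ if

$$\sum_{i=1}^n s_i(x)^2B_iB_i^T\succeq\rho\, n\,B_jB_j^T\qquad\text{for all }j.$$

If $B$ is a single row with entries $\pm1$, this says that the mean of the numbers $s_i(x)^2$ is at least $\rho$.

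## 3 An averaged Jacobi-type algorithm

Algorithm `CoJac` requires the new iterate to be as good as the best single update. To obtain rates that do not deteriorate with $M$, we combine all the updates instead.

> **Averaged Jacobi-type (`AvJac`) Algorithm**
>
> **Data.** A point $x^0\in\mathcal F$ and a family $\mathcal W$ with overlap $D$.
>
> **For** $k=0,1,2,\dots$
>
> 1. **For each** $W\in\mathcal W$ compute $d^W(x^k)$.
> 2. **Set** $y^k=x^k+\frac1D\sum_{W\in\mathcal W}d^W(x^k)$.
> 3. **Choose** $x^{k+1}\in\mathcal F$ with $f(x^{k+1})\le f(y^k)$.
>
> **End For**

With the choice $x^{k+1}=y^k$, no function values are compared and no global multiplier is computed. Apart from the evaluation of the gradient, each variable communicates only with its own subproblems, and the sizes of all subproblems add up to at most $nD$.

**Proposition 3.1** *For every $k$, the point $y^k$ is feasible and*

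$$f(x^{k+1})\le f(x^k)-\frac1D\sum_{W\in\mathcal W}\Delta_W(x^k).\tag{5}$$

*Every limit point of $\{x^k\}$ is $\mathcal W$-stationary.*

*Proof* Clearly $Ay^k=b$. The component $y_i^k$ is a convex combination of $x_i^k$ and the numbers $x_i^k+d_i^W$, so the bounds hold. For the same reason, $\|y^k-x^k\|^2\le\frac1D\sum_W\|d^W\|^2$. The descent lemma now gives (5).

Let $\bar x$ be a limit point. Then $\{f(x^k)\}$ converges, so $\Delta_W(x^k)\to0$ for every $W$. Suppose that $\Delta_W(\bar x)>0$, and let $d=d^W(\bar x)/2$. For all $x\in\mathcal F$ near $\bar x$, the vector $d$ is feasible in (3) and its objective value is bounded below by a positive constant. This is a contradiction. □

For $m=1$, the limit points of `CoJac` are also $\mathcal W$-stationary, under the assumption on the directions made in [12]. This follows from [12, Proposition 4.1], which does not use PIP. All our statements about $\mathcal W$-stationary points therefore apply to that algorithm too.

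## 4 Convergence results

At a $\mathcal W$-stationary point each subproblem has its own multiplier. The defect counts the variables that may be lost when these multipliers are replaced by a single one.

**Proposition 4.1** *Let $\omega=\omega_m(\mathcal W)$. For every $x\in\mathcal F$,*

$$\Psi_\omega(x)\le\sum_{W\in\mathcal W}\Delta_W(x).$$

*In particular, every $\mathcal W$-stationary point is $\omega$-stationary. If $f_{\inf}=\inf_{\mathcal F}f$ is finite, Algorithm `AvJac` satisfies*

$$\min_{0\le k<K}\Psi_\omega(x^k)\le\frac{D\,(f(x^0)-f_{\inf})}{K}\qquad\text{for all }K\ge1.\tag{6}$$

*Proof* Let $\lambda_W$ attain the minimum in (4). By Definition 2.3, there are a point $z$ and a set $V$ with $|V|\le\omega$ such that $z\in\operatorname{conv}\{\lambda_W:i\in W\}$ for all $i\notin V$. Since each $\varphi_i$ is convex and nonnegative,

$$\sum_{i\notin V}\varphi_i(z)\le\sum_{i\notin V}\sum_{W\ni i}\varphi_i(\lambda_W)\le\sum_{W\in\mathcal W}\Delta_W(x).\tag{7}$$

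The left-hand side is at least $\Delta_{\overline V}(x)$, by (4). Summing (5) over $k$ gives (6). □

For the family made of the single set $\{1,\dots,n\}$, inequality (6) is the usual bound for the projected gradient method. The next result is a converse.

**Proposition 4.2** *Let $\mathcal W$ be any family and let $\omega=\omega_m(\mathcal W)$.*

(i) *There is a problem* (1) *with linear objective that has a $\mathcal W$-stationary point at which every $\lambda$ violates* (2) *for at least $\omega/(m+1)$ indices.*

(ii) *We have $\omega=0$ if and only if every $m+1$ indices lie in a common working set. With sets of size at most $q\le n$, this requires $M\ge(n/q)^{m+1}$.*

*Proof* (i) Let $p$ attain the maximum in Definition 2.3. If fewer than $\omega$ indices are removed, the remaining polytopes $C_i(p)$ have empty intersection. By Helly's theorem, at most $m+1$ of them already have empty intersection. Removing such groups one at a time, we find at least $\omega/(m+1)$ disjoint groups with this property.

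Within each group, apply Farkas' lemma to the inequalities describing the polytopes, and add up the weighted inequalities of each polytope separately. This gives one inequality $A_i^T\lambda\le g_i$ for each $i$ in the group. It is valid on $C_i(p)$, and the inequalities of the group are inconsistent. For indices in no group, set $A_i=0$ and $g_i=0$.

Consider the minimization of $g^Tx$ subject to $Ax=0$ and $x\in[0,1]^n$. At $x=0$, condition (2) reads $A_i^T\lambda\le g_i$. Thus $x=0$ is $\mathcal W$-stationary with $\lambda_W=p_W$, while every $\lambda$ violates (2) in each group.

(ii) If every $m+1$ indices lie in some $W$, the corresponding polytopes share the point $p_W$, and Helly's theorem gives $\omega=0$. Suppose instead that no set contains all of $i_0,\dots,i_m$. Take a simplex with vertices $a_0,\dots,a_m$, and let $p_W=a_j$ for some $j$ with $i_j\notin W$. Then $C_{i_j}(p)$ lies in the facet opposite to $a_j$. These facets have no common point, so $\omega\ge1$. Finally, covering all $(m+1)$-tuples requires $M\binom q{m+1}\ge\binom n{m+1}$, which gives the bound on $M$. □

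A sparse family must therefore allow exceptions on some problems. If the feasible set contains a point with slack, their effect on the usual optimality gap is limited.

**Proposition 4.3** *Let the box be $[0,1]^n$, and suppose that some feasible point has slack $\rho$ with respect to $A$. If $x$ is $\nu$-stationary and $\nu\le\rho n$, then*

$$\max_{y\in\mathcal F}\nabla f(x)^T(x-y)\le\frac{2\nu}{\rho}\,\|\nabla f(x)\|_\infty.$$

*If $f$ is convex, the same bound holds for $f(x)-\min_{\mathcal F}f$.*

*Proof* See Appendix A. □

We now give conditions under which there are no exceptions at all.

**Assumption 1** The box is $[0,1]^n$, and:

(i) $f$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f\preceq LI$ on the box and $\mu>0$;

(ii) there are $\kappa\ge1$ and a matrix $B$, whose rows include those of $A$, such that $w^T\nabla^2f(x)w\le\kappa\mu\|w\|^2$ whenever $Bw=0$ and $x$ is in the box;

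(iii) the solution $x^*$ of (1) has slack $\rho$ with respect to $B$.

Condition (ii) always holds with $B=A$ and $\kappa=L/\mu$. Additional rows make it possible to ignore a few directions of large curvature. For example, if the Hessian is a positive diagonal matrix plus $F^TF$, as in factor models for portfolios, one can append $F$ to $A$ and take for $\kappa$ the condition number of the diagonal part.

Let $\lambda^*$ be a multiplier at $x^*$, and put

$$\gamma=\frac{\|\nabla f(x^*)-A^T\lambda^*\|_\infty}{\kappa\mu}.$$

The following condition takes the place of PIP.

**Sparse Inclusion Property (SIP)** Each index lies in exactly $D$ sets and, with $q=nD/M$ and $\varepsilon=\rho/(256(\kappa+D))$:

(a) $\omega_m(\mathcal W)\le\varepsilon n$;

(b) every index set $V$ with $|V|\le\varepsilon n$ meets at least $D|V|/(4\varepsilon q)$ working sets;

(c) $\sum_{i\in W}s_i(x^*)^2A_iA_i^T\succeq\frac{\rho q}2A_jA_j^T$ for every $W\in\mathcal W$ and every $j$.

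**Proposition 4.4** *Under Assumption 1 and SIP, $x^*$ is the only $\mathcal W$-stationary point. For every $x^0\in\mathcal F$, Algorithm `AvJac` satisfies*

$$f(x^k)-f(x^*)\le\left(1-\frac{\mu}{6(2+\gamma)DL}\right)^k\big(f(x^0)-f(x^*)\big).\tag{8}$$

*Proof* See Appendix A. □

## 5 Working sets

### 5.1 Random partitions

Fix integers $D\ge1$ and $1\le P\le n$. For each index $i$ and each $t=1,\dots,D$, draw a label uniformly from $\{1,\dots,P\}$, all draws being independent. The working set associated with the pair $(t,j)$ consists of the indices whose $t$th label is $j$. This gives $D$ partitions and $M=DP$ sets, of average size $q=n/P$. We call this the *random family* with parameters $D$ and $q$. It is drawn once, before the algorithm starts.

To bound its defect, we need for every $p$ a point lying in almost all the polytopes $C_i(p)$. A centerpoint of the $p_W$ is a natural candidate, but the general estimates of [9] then ask for $D$ of order $m^2$. We use instead a mean computed after a projective change of coordinates, provided by the following theorem.

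**Forster's theorem** [6]. *Let $y_1,\dots,y_M\in\mathbb R^r$, with $M\ge r$, be such that any $r$ of them are linearly independent. Then there is a nonsingular matrix $T$ such that the unit vectors $v_j=Ty_j/\|Ty_j\|$ satisfy $\frac1M\sum_jv_jv_j^T=I/r$.*

Put $r=m+1$. We call a list $v=(v_W)$ of $M$ unit vectors in $\mathbb R^r$ *isotropic* if it satisfies this identity, and we denote its mean by $\bar v$. Such a list is indexed by the pairs $(t,j)$, so it can be specified before the labels are drawn. An index $i$ is *good* for $v$ if

$$\frac1D\sum_{W\ni i}(h^Tv_W)_+\ \ge\ \frac{h^T\bar v}2+\frac{\|h\|}{4r}\qquad\text{for all }h\in\mathbb R^r.\tag{9}$$

**Proposition 5.1** *For a fixed isotropic list, each index fails to be good with probability at most $50r^2\exp(-D/(4096\,r))$.*

*Proof* See Appendix A. □

**Proposition 5.2** *There is an absolute constant $C$ such that the following hold for all $m$, $n$ and $\varepsilon\in(0,1/2]$.*

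(i) *If*

$$D\ge Cm\log\frac{2m}\varepsilon,\qquad q\ge\frac{Cm^2\log(2m)}\varepsilon,\tag{10}$$

*then the random family has $\omega_m(\mathcal W)\le\varepsilon n$ with probability at least $1-1/(3n)$.*

(ii) *There is a family with $\omega_m(\mathcal W)\le\varepsilon n$ that consists of $O(m\log(2m/\varepsilon))$ partitions, all of whose sets have size $O(m^2\log(2m)/\varepsilon)$.*

*Proof* (i) Measure the distance between two lists by $\max_W\|v_W-v'_W\|$. Let $\mathcal N$ be a maximal collection of isotropic lists at mutual distances greater than $1/(8r)$. Comparing volumes in $\mathbb R^{rM}$ gives $|\mathcal N|\le(17r)^{rM}$.

Fix a list in $\mathcal N$, and let $\pi$ be the bound in Proposition 5.1. For $C$ large, $e\pi/\varepsilon\le\exp(-D/(8192\,r))$. Different indices have independent labels. Hence the probability that at least $\varepsilon n$ indices are not good is at most

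$$(e\pi/\varepsilon)^{\varepsilon n}\le\exp\left(-\frac{\varepsilon nD}{8192\,r}\right).$$

Since $M=nD/q$, the second inequality in (10) gives $\log|\mathcal N|\le\varepsilon nD/(16384\,r)$. Thus, except with probability at most $\exp(-\varepsilon nD/(16384\,r))$, every list in $\mathcal N$ has fewer than $\varepsilon n$ indices that are not good. This probability is at most $1/(3n)$, because (10) implies $\varepsilon n\ge1$ and $D/(16384\,r)\ge1+\log(3/\varepsilon)$. Fix a family outside the exceptional event.

We must show that, for every $p$, some point misses at most $\varepsilon n$ of the polytopes $C_i(p)$. This property is preserved under limits in $p$: one passes to a subsequence on which the exceptional indices are the same and the points converge. We may therefore assume that any $r$ of the vectors $(p_W,1)$ are linearly independent.

Apply Forster's theorem to these vectors, obtaining $T$ and an isotropic list $v$. The vector $T^{-1}\bar v$ is a positive combination of the $(p_W,1)$, so it is a positive multiple of $(z,1)$ for some $z\in\mathbb R^m$. Choose $v'\in\mathcal N$ within distance $1/(8r)$ of $v$, and let $i$ be good for $v'$.

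We claim that $\bar v$ lies in the cone generated by $\{v_W:i\in W\}$. Otherwise there is a unit vector $h$ with $h^T\bar v>0$ and $h^Tv_W\le0$ for all $W\ni i$. Inequality (9) for $v'$ then gives

$$\frac1{8r}\ge-\frac1{16r}+\frac1{4r},$$

which is false. Applying $T^{-1}$, we see that $(z,1)$ is a nonnegative combination of the vectors $(p_W,1)$ with $i\in W$. That is, $z\in C_i(p)$, which proves (i).

(ii) Let $q_0=2Cm^2\log(2m)/\varepsilon$. If $n<q_0$, take the single set $\{1,\dots,n\}$. Otherwise apply (i) with $\varepsilon/2$, with the least admissible $D$, and with $q\in[q_0,2q_0]$.

By the Chernoff bound, the expected number of indices lying in a set of size greater than $2q$ is at most $nDe^{-q/12}$, which is at most $\varepsilon n/8$ for $C$ large. With positive probability, therefore, the defect and the number of such indices are both at most $\varepsilon n/2$. Split each large set into pieces of size at most $2q$. The other indices keep their working sets, so the defect increases by at most $\varepsilon n/2$. □

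The family in (ii) depends only on $n$, $m$ and $\varepsilon$. By Proposition 4.1, it serves all objectives, constraint matrices and bounds at once.

For $m=1$ there is also an explicit choice with sets of size two. Suppose that any two disjoint sets of $k+1$ indices are joined by a working set, where $k<n$. Let $z$ be the $(k+1)$th smallest right endpoint of the intervals $C_i(p)$. At most $k$ intervals lie strictly to the left of $z$. If $k+1$ lay strictly to its right, one of them would share a point $p_W$ with an interval ending at or before $z$, which is impossible. Hence $\omega_1\le2k$, and the edges of an expander of sufficiently large constant degree have defect at most $\varepsilon n$. This is the argument behind the approximate halvers of [1].

We turn to exact convergence.

**Proposition 5.3** *There is an absolute constant $C'$ with the following property. Fix a problem satisfying Assumption 1, and draw the random family with*

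$$D=\left\lceil C'm\log\frac{2m\kappa}\rho\right\rceil,\qquad q\ge\frac{C'}\rho\Big((\kappa+D)\,m^2\log(2m)+\log n\Big).$$

*With probability at least $1-1/n$ the family satisfies SIP. In that case $x^*$ is the only $\mathcal W$-stationary point, and* (8) *holds for all starting points.*

*Proof* See Appendix A. □

### 5.2 Lower bounds

**Proposition 5.4** *Let $\mathcal W$ have overlap $D$ and sets of size at most $q$, where $q\ge m$.*

(i) *If $ne^{-D/m}>4(m+1)qD$, then $\omega_m(\mathcal W)\ge\frac12ne^{-D/m}$.*

(ii) *In all cases, $\displaystyle\omega_m(\mathcal W)\ge\frac{mn}{2eq(2D)^{1/m}}-m$.*

*Proof* (i) Choose each $p_W$ independently and uniformly among the vertices $a_0,\dots,a_m$ of a simplex. Let $N_j$ count the indices none of whose sets receives $a_j$. Then

$$\mathbb EN_j\ge n\left(\frac m{m+1}\right)^D\ge ne^{-D/m}.$$

Each index shares a set with at most $qD$ indices, itself included, so $\operatorname{Var}N_j\le qD\,\mathbb EN_j$. By Chebyshev's inequality and a union bound, some choice has $N_j\ge\mathbb EN_j/2$ for all $j$. A point outside the simplex misses every polytope. A point of the simplex has a positive barycentric coordinate, say the $j$th, and then misses at least $N_j$ polytopes.

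(ii) Select each index independently with probability $\pi=m/(eq(2D)^{1/m})$. Discard a selected index if one of its sets contains at least $m$ other selected indices. Given that the index is selected, this has probability at most $D(eq\pi/m)^m=1/2$. Hence there is a set $V$ with $|V|\ge\pi n/2$ that meets each working set in at most $m$ indices.

Assign to the indices of $V$ hyperplanes in general position in $\mathbb R^m$. Choose $p_W$ on all the hyperplanes assigned to $V\cap W$. For $i\in V$, the polytope $C_i(p)$ lies in the hyperplane of $i$, and no point lies on more than $m$ of these hyperplanes. □

Suppose that $q$ and $D$ are independent of $n$, and that $\omega_m\le\varepsilon n$ for arbitrarily large $n$. Then Proposition 5.4 gives

$$D\ge m\log\frac1{2\varepsilon},\qquad q\ge\frac m{2e\,\varepsilon\,(2D)^{1/m}}.$$

The overlap in Proposition 5.2 is thus optimal up to a constant for $\varepsilon\le1/(4m)$. For that overlap, the set size is optimal up to a factor $O(m\log(2m)D^{1/m})$.

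Two examples show that the parameters in Proposition 5.3 must depend on both $\rho$ and $\kappa$. In each, $n\ge4$ is even and the constraint is $\sum_ix_i=n/2$.

First, let $x_1^*=x_2^*=1/2$, let half of the other components of $x^*$ be $0$ and half be $1$, and take

$$f(x)=\tfrac12\|x-x^*\|^2+\sum_{i\ge3}(1-2x_i^*)x_i.$$

Here $\kappa=1$, but the slack of $x^*$ is only $1/(2n)$. If no working set contains both 1 and 2, the nonoptimal point $(1,0,x_3^*,\dots,x_n^*)$ is $\mathcal W$-stationary, with multipliers $\pm1/2$. For the random family this happens with probability at least $1-Dq/n$.

Second, for every $S\subseteq\{2,\dots,n\}$ with $|S|<n/2$, choose a feasible point $x^S$ equal to 1 on $S$, in such a way that the numbers $x_1^S$ are distinct and lie in $(1/2,1)$. Let $\zeta$ be a polynomial curve in $\mathbb R^{n-1}$ whose graph passes through all the points $x^S$ and through the center of the box. Take

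$$f(x)=(x_1-\tfrac12)^2+\tau\|(x_2,\dots,x_n)-\zeta(x_1)\|^2.$$

The lower right block of the Hessian is $2\tau I$, and its Schur complement is $2-O(\tau)$ on the box. For small $\tau>0$, therefore, $f$ is strongly convex there. Its minimizer is the center, which has slack $1/4$. The gradient at $x^S$ is a positive multiple of the first unit vector. Hence $x^S$ is $\mathcal W$-stationary whenever $S$ contains all the other indices that share a working set with index 1. This single problem has a nonoptimal $\mathcal W$-stationary point for every family in which there are fewer than $n/2$ such indices.

## 6 Conclusions

Covering all pairs, or all $(m+1)$-tuples, is necessary if a fixed family must give exact stationarity on every problem. If a fraction $\varepsilon$ of the variables may be excepted, the size and the overlap of the working sets can be chosen independently of $n$ and of the problem data. Under Assumption 1, fixed random partitions give exact linear convergence with high probability.

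Three questions remain open. The first is whether the factor $m^2$ in the set size can be reduced to $m$. The second is the true dependence on $\kappa$ in Proposition 5.3. The third is to construct the families of Proposition 5.2 explicitly. We have not tried to optimize the absolute constants, which are large, and we have not tested the method numerically.

## Appendix A: Proofs of the convergence results

We first show that a point with slack can absorb changes in a few variables.

**Proposition A.1** *Let $y$ have slack $\rho$ with respect to $B$. Let $|V|\le\rho n$, and let numbers $t_i\in[-1,1]$ be given for $i\in V$. Then there is a vector $w$ such that*

$$Bw=0,\qquad w_i=t_i\ \ (i\in V),\qquad |w_i|\le\frac{|V|}{\rho n}s_i(y)\ \ (i\notin V),\qquad\|w\|^2\le2|V|.$$

*Proof* The case $B=0$ is trivial. Otherwise, deleting redundant rows, we may assume that $B$ has full row rank. Write $s_i=s_i(y)$ and

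$$\Sigma=\sum_{i=1}^ns_i^2B_iB_i^T,\qquad\Sigma'=\sum_{i\notin V}s_i^2B_iB_i^T.$$

By Definition 2.4, $\Sigma$ is positive definite and $B_j^T\Sigma^{-1}B_j\le1/(\rho n)$. Moreover, $\Sigma'\succeq(1-|V|/(4\rho n))\Sigma\succeq\Sigma/2$. Hence $|B_i^T\Sigma'^{-1}B_j|\le2/(\rho n)$ for all $i,j$.

Let $a=\sum_{j\in V}t_jB_j$, and set $w_i=-s_i^2B_i^T\Sigma'^{-1}a$ for $i\notin V$. Then $Bw=0$, and the bound on $|w_i|$ follows from $s_i\le1/2$. Finally,

$$\sum_{i\notin V}w_i^2\le\tfrac14a^T\Sigma'^{-1}a\le\frac{|V|^2}{2\rho n}\le|V|.\qquad\square$$

*Proof of Proposition 4.3* Let $\bar y\in\mathcal F$ have slack $\rho$. Let $V$ be the set of exceptional indices at $x$, and put $\theta=\nu/(\rho n)$. Given $y\in\mathcal F$, the point $y'=(1-\theta)y+\theta\bar y$ satisfies $s_i(y')\ge\theta s_i(\bar y)$.

Apply Proposition A.1 to $\bar y$, with $B=A$ and $t_i=x_i-y_i'$. The point $y''=y'+w$ is feasible and coincides with $x$ on $V$. By (2), $\nabla f(x)^T(x-y'')\le0$. The first assertion follows from

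$$\|y''-y\|_1\le\theta n+\nu+\theta n/2\le2\nu/\rho.$$

The second follows from the gradient inequality. □

Under SIP, the exceptional set of Proposition 4.1 can be shrunk until its size is controlled by the distance from the solution. The argument resembles the iterative decoding of expander codes [17].

**Proposition A.2** *Under Assumption 1 and SIP, for every $x\in\mathcal F$ there is a set $V$ such that*

$$|V|\le\varepsilon n,\qquad8\kappa|V|\le\|x-x^*\|^2,\qquad\Delta_{\overline V}(x)\le6\sum_{W\in\mathcal W}\Delta_W(x).$$

*Proof* Write $\xi=x-x^*$ and $R=\sum_W\Delta_W(x)$. Take $\lambda_W$, $z$ and an initial set $V$ as in the proof of Proposition 4.1. By SIP (a), $|V|\le\varepsilon n$. As long as some working set $W$ meets $V$ and satisfies

$$\|\xi_W\|^2\le\frac{\rho q}8,\qquad|W\cap V|\le\frac{\rho q}{16D},\tag{11}$$

remove the indices of $W$ from $V$. Each working set is used at most once.

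Consider one such step, with $V$ denoting the set just before the removal. Put

$$h=z-\lambda_W,\qquad\tau=\max_j|A_j^Th|,\qquad H=\max_{0\le t\le1}\left(\tau t-\tfrac L2t^2\right),$$

and let $t_0$ attain the last maximum. For all real $a$, $a'$, $t$ we have

$$(a+a')t-\tfrac L2t^2=2\left[a\tfrac t2-\tfrac L2\left(\tfrac t2\right)^2\right]+2\left[a'\tfrac t2-\tfrac L2\left(\tfrac t2\right)^2\right].$$

With $a=A_i^T\lambda_W-\nabla_if(x)$ and $a'=A_i^Th$, this yields

$$\varphi_i(z)\le2\varphi_i(\lambda_W)+2H\qquad\text{for all }i.\tag{12}$$

To bound $H$, suppose that $\tau>0$ and let $\alpha_j=A_j^Th/\tau\in[-1,1]$. Use the step $t_0\alpha_js_j(x)$ in the definition of $\varphi_j(z)$, and the opposite step in that of $\varphi_j(\lambda_W)$. Since $s_j(x)\le1/2$,

$$\varphi_j(z)+\varphi_j(\lambda_W)\ge\alpha_j^2s_j(x)\big(\tau t_0-Lt_0^2s_j(x)\big)\ge\alpha_j^2s_j(x)H.$$

We also have $s_j(x)\ge(s_j(x^*)-|\xi_j|)_+\ge s_j(x^*)^2-\xi_j^2$. By SIP (c) and (11),

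$$\sum_{j\in W\setminus V}\alpha_j^2s_j(x)\ge\frac{\rho q}2-\frac{|W\cap V|}4-\|\xi_W\|^2\ge\frac{\rho q}4.$$

Therefore

$$H\le\frac4{\rho q}\sum_{j\in W\setminus V}\big(\varphi_j(z)+\varphi_j(\lambda_W)\big),$$

which also holds when $\tau=0$. Summing (12) over $W\cap V$ and using (11), we obtain

$$\sum_{i\in W\cap V}\varphi_i(z)\le2\Delta_W(x)+\frac1{2D}\sum_{j\in W\setminus V}\varphi_j(z).\tag{13}$$

Now let $V$ be the final set, and let $S=\sum_{i\notin V}\varphi_i(z)$. Add (7) and the inequalities (13) of all the steps. Every index on the right of (13) is outside the final set and appears in at most $D$ steps. Hence $S\le R+2R+S/2$, and so $\Delta_{\overline V}(x)\le S\le6R$.

Every working set that meets the final set $V$ violates one of the inequalities (11). Counting these working sets and using SIP (b), we get

$$\frac{64(\kappa+D)D|V|}{\rho q}=\frac{D|V|}{4\varepsilon q}\le\frac{8D\|\xi\|^2}{\rho q}+\frac{16D^2|V|}{\rho q}.$$

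It follows that $8\kappa|V|\le\|\xi\|^2$. □

*Proof of Proposition 4.4* Fix $x\in\mathcal F$, and take $V$ from Proposition A.2. Let $\hat x$ minimize $f$ over the feasible points that coincide with $x$ on $V$. Apply Proposition A.1 to $x^*$ and $B$, with $t_i=x_i-x_i^*$. Then $x^*+w$ is one of these feasible points, so

$$\nabla f(\hat x)^T(\hat x-x^*-w)\le0.$$

Let $c=\nabla f(x^*)-A^T\lambda^*$. For $i\notin V$ we have $c_i(\hat x_i-x_i^*)\ge0$. We also have $c_iw_i=0$, because $w_i\ne0$ implies $s_i(x^*)>0$. Hence

$$\nabla f(x^*)^T(\hat x-x^*-w)=\sum_{i\notin V}c_i(\hat x_i-x_i^*-w_i)\ge0.$$

Put $\hat\xi=\hat x-x^*$, and let $Q$ be the mean of $\nabla^2f$ over the segment from $x^*$ to $\hat x$. Subtracting the two inequalities gives $\hat\xi^TQ\hat\xi\le\hat\xi^TQw$. By the Cauchy–Schwarz inequality, $\hat\xi^TQ\hat\xi\le w^TQw$. Since $Bw=0$, Assumption 1 yields

$$\|\hat x-x^*\|^2\le\kappa\|w\|^2\le2\kappa|V|\le\tfrac14\|x-x^*\|^2.$$

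By strong convexity and the optimality of $\hat x$,

$$f(x)-f(\hat x)\ge\tfrac\mu2\|x-\hat x\|^2\ge\tfrac\mu8\|x-x^*\|^2\ge\kappa\mu|V|.$$

On the other hand,

$$f(\hat x)-f(x^*)\le f(x^*+w)-f(x^*)\le c^Tw+\tfrac{\kappa\mu}2\|w\|^2\le(1+\gamma)\kappa\mu|V|.$$

Together these give $f(x)-f(x^*)\le(2+\gamma)(f(x)-f(\hat x))$.

The vector $d=\frac\mu L(\hat x-x)$ is feasible in the definition of $\Delta_{\overline V}(x)$. Strong convexity then gives $\Delta_{\overline V}(x)\ge\frac\mu L(f(x)-f(\hat x))$. By Proposition A.2,

$$\sum_{W\in\mathcal W}\Delta_W(x)\ge\frac\mu{6(2+\gamma)L}\big(f(x)-f(x^*)\big).$$

Both assertions follow from this inequality and (5). □

For the next proof we recall the symmetrization and contraction inequalities [11, Lemma 6.3 and the proof of Theorem 4.12], in their one-sided form. Let $X_t$ be finitely many independent bounded random vectors, and let $\sigma_t$ be independent uniform signs, independent of the $X_t$. Let $K$ be a bounded set, $\psi$ a 1-Lipschitz function with $\psi(0)=0$, and $\Phi$ a convex nondecreasing function. Then

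$$\mathbb E\,\Phi\Big(\sup_{h\in K}\sum_t\big[\psi(h^TX_t)-\mathbb E\psi(h^TX_t)\big]\Big)\le\mathbb E\,\Phi\Big(2\sup_{h\in K}\sum_t\sigma_th^TX_t\Big).\tag{14}$$

*Proof of Proposition 5.1* Define

$$\|h\|_v=\frac1M\sum_W|h^Tv_W|,\qquad K=\{h:\|h\|_v\le1\}.$$

Isotropy and the bound $|h^Tv_W|\le\|h\|$ give $\|h\|_v\ge\|h\|/r$.

We first enclose $K$ in a polytope with few vertices. Draw $J=25r^2$ vectors $Y_j$ independently and uniformly from the list, and let $S=\frac1J\sum_jY_jY_j^T$. The expected Frobenius norm of $S-I/r$ is at most $J^{-1/2}$. By (14) with $\psi=|\cdot|$,

$$\mathbb E\sup_{\|h\|\le1}\Big(\frac1J\sum_j|h^TY_j|-\|h\|_v\Big)\le2J^{-1/2}.$$

By Markov's inequality, each of the following two statements fails with probability at most $2/5$:

$$S\succeq\frac I{2r},\qquad\frac1J\sum_j|h^TY_j|\le\|h\|_v+\frac{\|h\|}r\le2\|h\|_v\quad\text{for all }h.$$

Fix a sample for which both hold. Since $h=\frac1J\sum_j(h^TY_j)S^{-1}Y_j$, the set $K$ lies in the convex hull of the $50r^2$ points $\pm2S^{-1}Y_j$. Each of these has norm at most $4r$.

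Now let $X_t$ be the vector $v_W$ of the set that contains the given index in the $t$th partition. The $X_t$ are independent, and the average of their distributions is uniform on the list. Put

$$Z=\sup_{h\in K}\sum_{t=1}^D\big[\mathbb E(h^TX_t)_+-(h^TX_t)_+\big],\qquad\theta=\frac1{512\,r}.$$

If $\|a\|\le4r$, then $|2\theta a^TX_t|\le1$. Using $\cosh s\le1+s^2$ for $|s|\le1$, and isotropy, we get

$$\mathbb E\exp\Big(2\theta\sum_t\sigma_ta^TX_t\Big)\le\exp\Big(4\theta^2\frac{D\|a\|^2}r\Big)\le\exp(64\theta^2rD).$$

Apply (14) with $\psi(s)=-s_+$ and $\Phi(s)=e^{\theta s}$, and bound the supremum over $K$ by the maximum over the $50r^2$ points. This gives $\mathbb Ee^{\theta Z}\le50r^2\exp(64\theta^2rD)$, and hence

$$\mathbb P(Z>D/4)\le50r^2\exp\left(-\frac D{4096\,r}\right).$$

The mean of $(h^Tv_W)_+$ over the list is $\frac12(h^T\bar v+\|h\|_v)$. If $Z\le D/4$, homogeneity therefore gives

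$$\frac1D\sum_t(h^TX_t)_+\ge\frac{h^T\bar v}2+\frac{\|h\|_v}4\qquad\text{for all }h,$$

which implies (9). □

*Proof of Proposition 5.3* Let $\varepsilon=\rho/(256(\kappa+D))$. We have $\log(2m/\varepsilon)=O(\log C'+\log(2m\kappa/\rho))$. For $C'$ large, therefore, (10) holds, and so do

$$\varepsilon q\ge1,\qquad2^{6-D}\le\varepsilon^2,\qquad D\le q,\qquad\rho q\ge8\log n.$$

By Proposition 5.2, SIP (a) fails with probability at most $1/(3n)$.

For (b), fix an integer $1\le k\le\varepsilon n$ and put $\beta=k/(4\varepsilon n)\le1/4$. The required number of sets is $Dk/(4\varepsilon q)=\beta M$, which is at most $Dk/4$. The number of collections of $\lfloor\beta M\rfloor$ working sets is at most

$$(e/\beta)^{\beta M}\le\beta^{-Dk/2}.$$

By the arithmetic–geometric mean inequality, the probability that all the sets of $k$ given indices belong to a given collection is at most $\beta^{Dk}$. There are at most $(en/k)^k\le(\varepsilon\beta)^{-k}$ choices of the indices. Thus (b) fails for some $V$ of size $k$ with probability at most

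$$\big(\beta^{D/2-1}/\varepsilon\big)^k\le(\varepsilon\beta^2)^k\le\frac{k\,16^{-k}}n.$$

The sum over $k$ is less than $1/(10n)$.

For (c) we use the matrix Chernoff inequality [19]. It states that if independent positive semidefinite matrices of order at most $m$ have norm at most $R$, and their sum has expectation $\eta I$, then the sum is at least $\frac\eta2I$ except with probability at most $m\exp(-\eta/(8R))$.

Condition (c) is trivial if $A=0$. Otherwise we may delete redundant rows of $A$. The point $x^*$ also has slack $\rho$ with respect to $A$, so $\Sigma=\sum_is_i(x^*)^2A_iA_i^T$ is positive definite. The matrices $s_i(x^*)^2\Sigma^{-1/2}A_iA_i^T\Sigma^{-1/2}$ have norm at most $1/(4\rho n)$, and their sum is $I$. A given working set $W$ contains each index independently with probability $q/n$. Except with probability at most $me^{-\rho q/2}$, therefore,

$$\sum_{i\in W}s_i(x^*)^2A_iA_i^T\succeq\frac q{2n}\Sigma\succeq\frac{\rho q}2A_jA_j^T\qquad\text{for all }j.$$

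Since $M\le n$ and $m\le n$, condition (c) fails with probability at most $n^{-2}$. The three failure probabilities add up to less than $1/n$. □

## References

1. Ajtai, M., Komlós, J., Szemerédi, E.: Sorting in $c\log n$ parallel steps. Combinatorica **3**, 1–19 (1983)
2. Ajtai, M., Megiddo, N.: A deterministic poly(log log N)-time N-processor algorithm for linear programming in fixed dimension. SIAM J. Comput. **25**, 1171–1195 (1996)
3. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**, 488–499 (1995)
4. Cohen, M.B., Peng, R.: $\ell_p$ row sampling by Lewis weights. In: Proceedings of the 47th ACM Symposium on Theory of Computing, pp. 183–192 (2015)
5. Cristofari, A.: An almost cyclic 2-coordinate descent method for singly linearly constrained problems. Comput. Optim. Appl. **73**, 411–452 (2019)
6. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. **65**, 612–625 (2002)
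7. Fox, J., Gromov, M., Lafforgue, V., Naor, A., Pach, J.: Overlap properties of geometric expanders. J. Reine Angew. Math. **671**, 49–83 (2012)
8. Gromov, M.: Singularities, expanders and topology of maps. Part 2: from combinatorics to topology via algebraic isoperimetry. Geom. Funct. Anal. **20**, 416–526 (2010)
9. Hayakawa, S., Lyons, T., Oberhauser, H.: Estimating the probability that a given vector is in the convex hull of a random sample. Probab. Theory Relat. Fields **185**, 705–746 (2023)
10. Holmsen, A.F., Hubard, A.: Overlap-Helly theorems. arXiv:2609.10023 (2026)
11. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
12. Liuzzi, G., Palagi, L., Piacentini, M.: On the convergence of a Jacobi-type algorithm for singly linearly-constrained problems subject to simple bounds. Optim. Lett. **5**, 347–362 (2011)
13. Lucidi, S., Palagi, L., Risi, A., Sciandrone, M.: A convergent decomposition algorithm for support vector machines. Comput. Optim. Appl. **38**, 217–234 (2007)
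14. Manno, A., Palagi, L., Sagratella, S.: Parallel decomposition methods for linearly constrained problems subject to simple bound with application to the SVMs training. Comput. Optim. Appl. **71**, 115–145 (2018)
15. Necoara, I., Nesterov, Yu., Glineur, F.: Random block coordinate descent methods for linearly constrained optimization over networks. J. Optim. Theory Appl. **173**, 227–254 (2017)
16. Necoara, I., Patrascu, A.: A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. Comput. Optim. Appl. **57**, 307–337 (2014)
17. Sipser, M., Spielman, D.A.: Expander codes. IEEE Trans. Inf. Theory **42**, 1710–1722 (1996)
18. Talagrand, M.: Embedding subspaces of $L_1$ into $\ell_1^N$. Proc. Am. Math. Soc. **108**, 363–369 (1990)
19. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
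20. Tseng, P., Yun, S.: Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. J. Optim. Theory Appl. **140**, 513–535 (2009)
21. Wu, X., Magnússon, S., Johansson, M.: Distributed safe resource allocation using barrier functions. Automatica **153**, 111051 (2023)
22. Xiao, L., Boyd, S.: Optimal scaling of a gradient method for distributed resource allocation. J. Optim. Theory Appl. **129**, 469–488 (2006)
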